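# Exactly independent estimators for a normal additive growth curve model: lower bounds and constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the $k$ group curves in a normal additive growth curve model are required to be mutually independent. Their mean squared errors must also stay within a constant factor of those of generalized least squares, uniformly in the unknown parameters. Randomization is allowed. For polynomial profiles of consecutive degrees, such estimators are shown to exist if and only if $n\ge p-q+3k$, where $n$ is the number of individuals, $p$ the number of time points and $q<p$ the largest profile dimension. The condition is necessary for arbitrary profiles, and $n\ge 2p+5k$ always suffices, whereas sample splitting needs more than $k(p-q)$ individuals. For translation equivariant estimators, a lower bound on the excess variance caused by independence is derived. It has order $(p+k)/n$ and is attained up to a constant factor when the profiles are polynomials of bounded degree and $n/(p+k)$ is large enough. It also shows that a finite-sample independence statement of Hu, Yan and You fails for their two-stage estimators.

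*Keywords:* complex Wishart distribution; data thinning; growth curve model; independence; minimax lower bound; two-stage generalized least squares

## 1. Introduction

Repeated measurements on several groups are commonly summarized by one fitted curve per group, following Potthoff and Roy [15]. Hu, Yan and You [9] allowed each group its own profile, such as a polynomial of its own degree, and studied two-stage generalized least-squares (GLS) estimators. Their Theorem 4.4(c) asserts that the estimators of two distinct groups are independent, and they infer that hypotheses about different groups can be treated independently. The proof rests on a vanishing covariance. This gives independence in the normal limit, but not in a finite sample. We ask how nearly the assertion can be rescued by any choice of estimators.

To see the difficulty, suppose that a straight line is fitted to each of $k$ groups at $p$ time points. The two-stage method corrects each ordinary least-squares line by a regression on $p-2$ contrasts of mean zero. That regression is estimated once, from the pooled residuals, so an unlucky estimate enlarges the errors of all groups together. Omitting the correction restores independence, but loses an unbounded factor in variance as the covariance varies. Giving each group its own share of the residuals also restores independence, but takes about $kp$ individuals. We shall show that about $p+3k$ are necessary and sufficient.

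The model is

$$
Y=\sum_{i=1}^kX_i\theta_i'Z_i'+\mathcal E,\qquad X_i'X_j=0\quad(i\ne j). \tag{1}
$$

Here $Y$ is $n\times p$ with $n>k$, the $X_i\in\mathbb R^n$ are nonzero design vectors, and $Z_i$ is a known $p\times q_i$ matrix of rank $q_i$. The rows of $\mathcal E$ are independent $N_p(0,\Sigma)$. The vectors $\theta_i$ and the positive definite matrix $\Sigma$ are unknown. Number the groups so that $1\le q_1\le\dots\le q_k<p$, and put

$$
r=n-k,\qquad d_i=p-q_i,\qquad \Omega_i=(X_i'X_i)^{-1}(Z_i'\Sigma^{-1}Z_i)^{-1}.
$$

The matrix-valued designs of [9] take the form (1) when their columns are orthogonalized and each column is counted as a group.

The GLS estimator with known $\Sigma$ has covariance $\Omega_i$. The *excess* $v_i\in[0,\infty]$ of a possibly randomized estimator $\tilde\theta_i$ is the least number such that

$$
\mathrm E(\tilde\theta_i-\theta_i)(\tilde\theta_i-\theta_i)'\preceq(1+v_i)\Omega_i\qquad\text{for all }\theta_1,\dots,\theta_k,\Sigma. \tag{2}
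$$

Estimators are called *independent* if they are mutually independent at every parameter value. They are *equivariant* if adding $\sum_jX_jb_j'Z_j'$ to $Y$ adds $b_i$ to $\tilde\theta_i$. Let $v^*$ be the infimum of $\max_iv_i$ over independent equivariant estimators of all $k$ groups.

The two-stage estimators of [9] are equivariant. For $r\ge\max(p,d_i+2)$, the classical covariance formula (see [8]) gives

$$
v_i=\frac{d_i}{r-d_i-1}. \tag{3}
$$

Sample splitting replaces $r$ in (3) by the share allotted to group $i$. It therefore needs $r\ge\sum_i(d_i+2)$, and with equal shares its excess is greater than $kd_i/r$. Our results are as follows.

1. For any profiles, independent estimators with finite excesses require $r\ge\max_j(d_j+2j)$. This is also sufficient if the profile spaces are nested and the distinct values of $q_i$ are consecutive integers.
2. For any profiles, $v^*\ge(d_1+k)/(4r)$. For nested profiles with $L$ distinct dimensions, $v^*\le9(d_1+4Lk)/r$ once $r\ge12(d_1+4Lk)$.
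3. For any profiles, $r\ge2p+4k$ implies $v^*<\infty$.

Maximum likelihood for the model of [9] was studied by Klein and Žežula [11]. The closest work on exact independence is sample splitting [1] and its extension to data thinning with unknown covariance by Dharamshi et al. [2, 3]. Their independent Wishart pieces share out the degrees of freedom, so they lead to the same count as sample splitting. Li and Fithian [12] make the coordinates of a normal estimator independent by adding noise taken from the residuals, when its covariance is known up to a scalar. We use their whitening device, but here the matrix to be whitened is random and is itself a source of dependence. We know of no earlier threshold or lower bound for independent estimation in (1).

Lower bounds are proved in Section 2. Estimators are constructed for nested profiles in Section 3 and for arbitrary profiles in Section 4. Section 5 gives a numerical example and Section 6 contains concluding remarks. Three proofs are placed in the Appendix.

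In what follows, $\mathscr C(A)$ is the column space of $A$, $A^*$ its conjugate transpose, $|A|$ its determinant and $\operatorname{per}A$ its permanent. The symbol $\preceq$ denotes the Loewner order, $e_i$ a coordinate vector and $CN$ the circular complex normal distribution. Chi-squared variables in a ratio are independent. If $S\sim W_d(r,I)$, $r\ge d$, and $x\sim N_d(0,I)$ are independent, then [14, Theorem 3.2.12]

$$
x'S^{-1}x\sim\chi^2_d/\chi^2_{r-d+1}. \tag{4}
$$

## 2. Lower bounds

After rotating the rows of $Y$ and rescaling the $\theta_i$, we may take $X_i=e_i$, and we do so from now on. The first $k$ rows, written as columns, are $y_i=Z_i\theta_i+\varepsilon_i$. The other rows form an $r\times p$ matrix $Y_0$ of mean zero.

The idea is to use the product of the squared errors as a loss. Independence makes its expectation factorize, and the next lemma bounds it from below. The centered case of the inequality is in Frenkel [5].

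**Lemma 2.1.** *Let $g$ be a real normal vector in $\mathbb R^j$ with any mean and with covariance $C$, and let $\xi\sim CN(0,C)$. Then*

$$
\mathrm E\prod_ig_i^2\ge\operatorname{per}C=\mathrm E\prod_i|\xi_i|^2 .
$$

*Proof.* The product $\prod_ig_i$ is the Wick product of the centered coordinates plus a polynomial of degree less than $j$. The Wick product is orthogonal to such polynomials and has second moment $\operatorname{per}C$ [10, Theorem 3.9]. The equality is the complex normal moment formula [16]. ∎

**Theorem 2.2.** *Let $I$ be a set of $j\ge1$ groups and $d=\min_{i\in I}d_i$. Suppose that $\tilde\theta_i$, $i\in I$, are independent and have finite excesses. The following statements hold.*

(a) *$r\ge d+2j$.*

(b) *If the estimators are equivariant, then*

$$
\prod_{i\in I}v_i\ge\frac{d(d+1)\cdots(d+j-1)}{(r-d-1)^j}. \tag{5}
$$

*Proof.* We may assume $r\ge d$. Otherwise, append $d-r$ residual rows that the estimators ignore; part (a) for the enlarged model gives a contradiction.

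*Step 1: change of coordinates.* Excesses, independence and equivariance are preserved by a nonsingular change of coordinates in $\mathbb R^p$ and by a change of basis in each $\mathscr C(Z_i)$. A generic change of coordinates makes the last $q_i$ rows of every $Z_i$ nonsingular, so we may take $Z_i=\binom{B_i}{I}$.

Apply $\operatorname{diag}(t,t^2,\dots,t^p)$ and restore the identity block. The $(a,b)$ entry of $B_i$ is multiplied by $t^{a-d_i-b}$, a negative power of $t$. Hence, for each positive integer $t$, we have estimators with the same excesses in a model with

$$
Z_{it}=\binom{B_{it}}{I},\qquad B_{it}\to0\quad(t\to\infty).
$$

Restrict the parameters as follows. Let $\theta_l=(0,\dots,0,\alpha_l)'$ for all $l\le k$. Let the first $p-1$ coordinates of an error vector be independent standard normal. Let its last coordinate be $b'u+\eta$, where $b\in\mathbb R^d$, $u$ consists of its first $d$ coordinates, and $\eta$ is another independent standard normal variable.

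Write $\omega_{it}(b)$ for the last diagonal entry of $\Omega_i$, and $\tilde\alpha_{it}$ for the last coordinate of the $i$th estimator. For $i\in I$, $\omega_{it}(b)$ tends to the conditional variance of the last error coordinate given the first $d_i$, which is $1$. By independence,

$$
\mathrm E\prod_{i\in I}\frac{(\alpha_i-\tilde\alpha_{it})^2}{\omega_{it}(b)}\le\prod_{i\in I}(1+v_i). \tag{6}
$$

*Step 2: removal of the GLS error.* Suppose in this step that the estimators are equivariant. Put $x_l=(I,-B_{lt})y_l$, whose law is free of $\theta_l$. Equivariance gives $\tilde\alpha_{it}=y_{ip}-a_{it}$, where $a_{it}$ depends only on $(x_1,\dots,x_k,Y_0)$ and the randomization. Write $\mathrm E(\varepsilon_{ip}\mid x_i)=\gamma_{it}(b)'x_i$. Then

$$
\tilde\alpha_{it}-\alpha_i=\{\varepsilon_{ip}-\gamma_{it}(b)'x_i\}+G_i,\qquad G_i=\gamma_{it}(b)'x_i-a_{it}.
$$

The terms in braces are the GLS errors. They are independent $N(0,\omega_{it}(b))$ variables, jointly independent of $(G_i)$. Their characteristic functions do not vanish, so independence of the $\tilde\alpha_{it}$ implies independence of the $G_i$. Also $\mathrm EG_i^2\le v_i\omega_{it}(b)$ by (2). Therefore

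$$
\mathrm E\prod_{i\in I}\frac{(\gamma_{it}(b)'x_i-a_{it})^2}{\omega_{it}(b)}\le\prod_{i\in I}v_i. \tag{7}
$$

*Step 3: passage to the limit.* We treat (6) and (7) together, with the following notation.

- For (6), let $c=1$, $D=Y$, $\psi=(b,\alpha_1,\dots,\alpha_k)$ and $g_i=\alpha_i$. Let $u_i$ be the first $d$ coordinates of $y_i$, and write $a_{it}$ for $\tilde\alpha_{it}$.
- For (7), let $c=0$, $D=(x_1,\dots,x_k,Y_0)$, $\psi=b$ and $g_i=b'u_i$, where $u_i$ is the first $d$ coordinates of $x_i$. Then $\gamma_{it}(b)'x_i\to g_i$ for fixed $x_i$ and $i\in I$.

In both cases the density of $D$ converges pointwise to its density in the model with all $B_l=0$.

Integrate the inequality against the prior $\psi\sim N(0,\tau I)$. Fix the randomization and a value of $D$ with all $u_i\ne0$. Choose a subsequence that attains the lower limit of the integral over $\psi$ and along which each $a_{it}$ converges in $[-\infty,\infty]$. If one limit is infinite, the integrand tends to infinity for almost every $\psi$, because every $g_i$ is a nonconstant linear function of $\psi$. Fatou's lemma, applied to the inner and the outer integral, now gives

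$$
\prod_{i\in I}(c+v_i)\ge\mathrm E\inf_{a\in\mathbb R^I}\mathrm E\Big\{\prod_{i\in I}(g_i-a_i)^2\,\Big|\,D\Big\}, \tag{8}
$$

where the right side refers to the limit model with this prior.

In that model, $\psi$ is the coefficient vector of a full-rank normal linear regression whose design has a law free of $\psi$. So the posterior of $(g_i)$ is normal, with covariance depending only on $\tau$ and the design. As $\tau\to\infty$, this covariance tends to the least-squares covariance $cI+US^{-1}U'$. Here $U$ has rows $u_i'$, $i\in I$, and $S\sim W_d(r,I)$ is the Gram matrix of the first $d$ columns of $Y_0$. (Such a prior is the usual route to exact regression lower bounds; see [13].)

By (8), Lemma 2.1 and Fatou's lemma,

$$
\prod_{i\in I}(c+v_i)\ge\mathrm E\operatorname{per}(cI+US^{-1}U')=\mathrm E(c+\zeta^*S^{-1}\zeta)^j, \tag{9}
$$

where $\zeta\sim CN(0,I_d)$ is independent of $(U,S)$. To obtain the equality, take $\xi_i=\sqrt c\,\zeta_{0i}+u_i'S^{-1/2}\zeta$ in Lemma 2.1, with further independent $CN(0,1)$ variables $\zeta_{0i}$. Given $(S,\zeta)$, the $\xi_i$ are independent and $\mathrm E|\xi_i|^2=c+\zeta^*S^{-1}\zeta$.

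*Step 4: evaluation.* We have $\zeta^*S^{-1}\zeta\ge(\operatorname{Re}\zeta)'S^{-1}\operatorname{Re}\zeta$. By (4), the latter has a finite $j$th moment only if $r-d+1>2j$. With $c=1$, this proves (a).

For (b), take $c=0$ and apply Jensen's inequality given $\zeta$. Since $\mathrm ES^{-1}=I/(r-d-1)$ and $\mathrm E\|\zeta\|^{2j}=d(d+1)\cdots(d+j-1)$, we obtain (5). ∎

For $j=1$, the bound (5) equals (3). Each further group makes the bound per group strictly larger.

**Corollary 2.3.** (a) *For arbitrary profiles, $v^*\ge(d_1+k)/(4r)$.*

(b) *If $q_i=q_l$ for two distinct groups and $r\ge\max(p,d_i+2)$, their two-stage estimators are dependent for some $\Sigma$.*

*Proof.* The average of $\log x$ over $[d-1,d+j-1]$ is at least its average over $[0,d+j-1]$. Hence

$$
\{d(d+1)\cdots(d+j-1)\}^{1/j}\ge(d+j-1)/e. \tag{10}
$$

Taking $I=\{1\}$ and $I=\{1,\dots,k\}$ in (5) gives $v^*\ge d_1/r$ and $v^*\ge k/(er)$. Since $1+e<4$, (a) follows. For (b), the values (3) violate Theorem 2.2 with $j=2$. ∎

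The statement in [9] concerns pairs of groups. Even pairwise independence has a cost that grows with $k$.

**Theorem 2.4.** *If $\mathscr C(Z_1)\subseteq\dots\subseteq\mathscr C(Z_k)$, then equivariant estimators that are pairwise independent at every parameter value satisfy $\max_iv_i\ge\sqrt{kd_k}/(48r)$.*

The proof is given in the Appendix.

## 3. Independent estimators for nested profiles

In this section $\mathscr C(Z_1)\subseteq\dots\subseteq\mathscr C(Z_k)$, as is the case for polynomial profiles. Whitening would leave all the errors with one common random scale. The next lemma replaces that scale by independent scales, each at least as large.

**Lemma 3.1.** *Let $A$ and $B$ be independent $j\times\delta$ and $\rho\times\delta$ standard normal matrices, with $\nu=\rho-\delta+1>2j$. Let $\lambda$ be the largest eigenvalue of $A(B'B)^{-1}A'$. From $\lambda$ and auxiliary randomness one can generate independent, identically distributed variables $\lambda_1,\dots,\lambda_j\ge\lambda$ with finite mean. For every integer $s$ with $j<s<\nu/2$,*

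$$
\mathrm E\lambda_1\le\frac s{s-j}\binom{j+s}{s}^{1/s}\frac{\delta+2s}{\nu-2s}. \tag{11}
$$

*In particular, $\mathrm E\lambda_1\le6(\delta+4j)/(\nu-4j)$ if $\nu>4j$.*

The proof is given in the Appendix.

Let $c_1<\dots<c_L$ be the distinct values of the $d_i$, and put $c_0=0$, $c_{L+1}=p$ and $k_{L+1}=0$. For $1\le l\le L$, define

$$
k_l=\#\{i:d_i\ge c_l\},\quad\delta_l=c_l-c_{l-1},\quad\rho_l=r-c_{l-1}-k+k_l,\quad\nu_l=\rho_l-\delta_l+1 .
$$

Let $\mu_l$ denote the mean in Lemma 3.1 for $(j,\delta,\rho)=(k_l,\delta_l,\rho_l)$.

**Theorem 3.2.** *Suppose that the profiles are nested and*

$$
r\ge k+\max_j(d_j+j). \tag{12}
$$

*Then there are independent, unbiased, equivariant randomized estimators with*

$$
\operatorname{Cov}(\tilde\theta_i)=(1+v_i)\Omega_i,\qquad1+v_i=\prod_{l:\,1\le l\le L,\ c_l\le d_i}(1+\mu_l)<\infty .
$$

*Proof.* Condition (12) says exactly that $\nu_l>2k_l$ for all $l\le L$. Choose coordinates in which $Z_i=\binom0I$. Write $\mathcal E=\Gamma T$, where $\Gamma$ is standard normal and $T$ is upper triangular with $T'T=\Sigma$. A subscript $(l)$ selects columns $c_{l-1}+1,\dots,c_l$, and $T_{ll}$ is the corresponding diagonal block of $T$. Let $\mathcal R_1$ be the span of $e_{k+1},\dots,e_n$.

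We build orthogonal weight vectors $w_i\in e_i+\mathcal R_1$ in $L$ stages. Before stage $l$, the $w_i$ with $i>k_l$ are finished. We also hold an $n\times k_l$ matrix $V$, a subspace $\mathcal R_l\subseteq\mathcal R_1$ of dimension $\rho_l$, and numbers $\Delta_i$, with these properties:

1. Column $i$ of $V$ lies in $e_i+\mathcal R_1$, and $V'V\preceq\operatorname{diag}(\Delta_1,\dots,\Delta_{k_l})$.
2. The spaces $\mathscr C(V)$ and $\mathcal R_l$ and the finished vectors are mutually orthogonal.
3. Both $\mathscr C(V)$ and $\mathcal R_l$ are orthogonal to the first $c_{l-1}$ columns of $\mathcal E$, and hence to those of $\Gamma$.

Initially $V=(e_1,\dots,e_k)$ and all $\Delta_i=1$. Bases and subspaces below are chosen by fixed measurable rules.

*Stage $l$.* Let $O_1=V(V'V)^{-1/2}$, and let the columns of $O_0$ be an orthonormal basis of $\mathcal R_l$. Both matrices are supported on rows where $Y_{(l)}$ has mean zero. By property 3,

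$$
A:=O_1'Y_{(l)}=O_1'\Gamma_{(l)}T_{ll},\qquad B:=O_0'Y_{(l)}=O_0'\Gamma_{(l)}T_{ll}.
$$

The factor $T_{ll}$ cancels in $A(B'B)^{-1}A'$. Apply Lemma 3.1 to its largest eigenvalue $\lambda$, with fresh randomness, to obtain $\lambda_{il}\ge\lambda$ for $i\le k_l$. Replace $\Delta_i$ by $\Delta_i(1+\lambda_{il})$, and let $\Delta$ be the diagonal matrix of these $k_l$ new values. Put

$$
\tilde V=V-O_0B(B'B)^{-1}Y_{(l)}'V.
$$

Then $\tilde V'Y_{(l)}=0$ and

$$
\tilde V'\tilde V=(V'V)^{1/2}\{I+A(B'B)^{-1}A'\}(V'V)^{1/2}\preceq(1+\lambda)V'V\preceq\Delta .
$$

The space $\mathcal N=\{x\in\mathcal R_l:x'Y_{(l)}=0\}$ is orthogonal to $\mathscr C(\tilde V)$, and almost surely has dimension $\rho_l-\delta_l\ge2k_l$. Choose a matrix $N$ with $k_l$ orthonormal columns in $\mathcal N$, and set

$$
W=\tilde V+N(\Delta-\tilde V'\tilde V)^{1/2}.
$$

Thus $W'W=\Delta$. Column $i$ of $W$ lies in $e_i+\mathcal R_1$ and in $\mathscr C(V)+\mathcal R_l$. It is orthogonal to the first $c_l$ columns of $\mathcal E$.

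Declare the columns with $k_{l+1}<i\le k_l$ finished, and call them $w_i$. If $l<L$, choose $\mathcal R_{l+1}\subseteq\mathcal N$ orthogonal to them, of dimension

$$
\rho_l-\delta_l-(k_l-k_{l+1})=\rho_{l+1}.
$$

The new $V$ consists of the other columns of $W$, projected onto $\mathcal R_{l+1}^\perp$. Projection can only decrease their Gram matrix. It changes them by vectors orthogonal to all finished $w_i$ and to the first $c_l$ columns of $\mathcal E$. So properties 1–3 persist.

*The estimators.* Let $\tilde\theta_i$ be the last $q_i$ coordinates of $Y'w_i$. The weights use only entries of $Y$ whose mean is identically zero, so these estimators are equivariant. Since $\|w_i\|^2=\Delta_i$ and the first $d_i$ coordinates of $\Gamma'w_i$ vanish,

$$
\tilde\theta_i-\theta_i=\Delta_i^{1/2}T_i'\xi_i .
$$

Here $\xi_i$ is the last $q_i$ coordinates of $\Gamma'w_i/\|w_i\|$, and $T_i$ is the lower right $q_i\times q_i$ block of $T$, which satisfies $T_i'T_i=\Omega_i$.

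At the start of stage $l$, the columns of $O_0$ and $O_1$ and the normalized finished vectors are orthonormal. They are determined by $\Gamma_{(1)},\dots,\Gamma_{(l-1)}$ and the earlier randomization. Their products with $\Gamma_{(l)}$ are therefore independent standard normal rows, independent of everything earlier. This justifies the use of Lemma 3.1. The same argument applies to $\Gamma_{(L+1)}$, when all vectors are finished.

It follows that all the $\lambda_{il}$ and all the $\xi_i$ are mutually independent, and that $\xi_i\sim N(0,I)$. Since $\Delta_i$ is the product of the $1+\lambda_{il}$ over the stages with $c_l\le d_i$, the theorem follows. ∎

Combining Theorems 2.2 and 3.2 gives the main result for nested profiles.

**Corollary 3.3.** *For nested profiles, the following statements hold.*

(a) *Suppose that the distinct values of $q_i$ are consecutive integers, a single value being allowed. Independent estimators with finite excesses exist if and only if*

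$$
n\ge p-q_k+3k .
$$

(b) *If $r\ge12(d_1+4Lk)$, then*

$$
\frac{d_1+k}{4r}\le v^*\le\frac{9(d_1+4Lk)}r .
$$

(c) *Suppose that all $d_i=d$. If $r-d\ge8k$, then*

$$
\frac{d+k-1}{e(r-d)}\le v^*\le\frac{12(d+4k)}{r-d}.
$$

*Along any sequence of such models with $k\ge2$ and $k/(r-d)\to0$, the ratio of $v^*$ to the two-stage excess (3) tends to $1$ if and only if $k/d\to0$.*

*Proof.* (a) Here $d_j+j$ is nondecreasing in $j$, so (12) reads $r\ge d_k+2k$. This is necessary by Theorem 2.2(a).

(b) We have $\nu_l-4k_l>r-d_1-4k\ge11r/12$. By Lemma 3.1,

$$
\sum_l\mu_l\le x:=\frac{72(d_1+4Lk)}{11r}\le\frac6{11}.
$$

Hence $v_i\le e^x-1\le11x/8$. The lower bound is Corollary 2.3(a).

(c) The displayed bounds follow from (5), (10) and Lemma 3.1 with $\nu=r-d+1$. If $k/d\to0$, use (11) with integers $s$ such that $k/s\to0$ and $s/\min(d,r-d)\to0$. Since $\binom{k+s}s\le\{e(k+s)/k\}^k$, the ratio has upper limit at most $1$. On the other hand, pairing the factors $d+l$ and $d+k-1-l$ in (5) shows that the ratio is always at least $\{1+(k-1)/d\}^{1/2}$. ∎

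## 4. Independent estimators for arbitrary profiles

Without nesting, no ordering of the coordinates suits all groups, and a different construction is needed. For a nonzero subspace $\mathcal L\subseteq\mathbb R^p$, let $N(\Sigma\mid\mathcal L)$ be the law on $\mathcal L$ with density proportional to $\exp(-x'\Sigma^{-1}x/2)$. A sample from this law can be obtained from $Y_0$ by regression, at a cost of $p-\dim\mathcal L$ rows. We show that independent samples on many different subspaces can be obtained without paying this cost for each.

The complex Wishart distribution of order $\kappa$, with $\kappa+a$ degrees of freedom and Hermitian precision matrix $K$, has density [6]

$$
f_K(C)=\text{const}\cdot|K|^{\kappa+a}|C|^a\exp\{-\operatorname{tr}(KC)\}
$$

on the Hermitian positive definite matrices. Its inverse moments were computed by representation theory in [7]. We need the following positivity property, which is proved in the Appendix by an argument in that spirit.

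**Lemma 4.1.** *Let $A_1,\dots,A_a$ be real matrices of full column rank with $\kappa$ rows. There is a function $\phi>0$, free of $K$, such that*

$$
\int\phi(C)f_K(C)\,dC=\prod_{j=1}^a|A_j'KA_j|
$$

*for every Hermitian positive definite $K$.*

The lemma allows us to use thinning by sufficiency [4].

**Theorem 4.2.** *Let $\mathcal L_1,\dots,\mathcal L_a$ be nonzero subspaces of $\mathbb R^p$, with repetitions allowed, whose sum has dimension $\kappa$. If $r\ge p+\kappa+2a$, then from $Y_0$, without knowledge of $\Sigma$, one can generate $2a$ independent vectors, two from each law $N(\Sigma\mid\mathcal L_j)$.*

*Proof.* Choose coordinates in which the sum of the subspaces is spanned by the last $\kappa$ coordinate vectors. Identify it with $\mathbb R^\kappa$, and write $\mathcal L_j=\mathscr C(A_j)$ with $A_j$ of full column rank. Let $K$ be the lower right $\kappa\times\kappa$ block of $\Sigma^{-1}$.

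Using only the first $p-\kappa$ columns of $Y_0$, choose an orthonormal basis $O$ of their orthogonal complement in $\mathbb R^r$. The rows of $O'Y_0$ give $r-p+\kappa\ge2(\kappa+a)$ independent $N_\kappa(0,K^{-1})$ vectors. Use them in pairs as real and imaginary parts, divided by $\sqrt2$. The sum of the outer products of $\kappa+a$ such complex vectors is a matrix $C$ with density $f_K$.

Now consider an auxiliary experiment, for any Hermitian positive definite $K$. Let $C_0$ have density $\phi f_K/\prod_j|A_j'KA_j|$, and let $z_j\sim CN(0,(A_j'KA_j)^{-1})$, all independent. The determinants $|A_j'KA_j|$ cancel in the joint density, which is

$$
\text{const}\cdot\phi(C_0)|C_0|^a\,|K|^{\kappa+a}\exp\{-\operatorname{tr}(K\tilde C)\},\qquad\tilde C=C_0+\sum_jA_jz_jz_j^*A_j'. \tag{13}
$$

The constant is free of $K$, so the conditional law of $(z_j)$ given $\tilde C$ is free of $K$. Since (13) integrates to one for every $K$,

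$$
\mathrm E\exp\{-\operatorname{tr}(H\tilde C)\}=(|K|/|K+H|)^{\kappa+a}
$$

for Hermitian $H$ near zero. Thus $\tilde C$ has the same law as $C$.

Draw $(z_j)$ from its conditional law given $\tilde C=C$. The $z_j$ are then independent with the stated laws. The true $K$ is real, so the vectors $\sqrt2A_j\operatorname{Re}z_j$ and $\sqrt2A_j\operatorname{Im}z_j$ have the required joint distribution. ∎

**Theorem 4.3.** *For arbitrary profiles, put $\kappa_0=\min\{p,\,k+\operatorname{rank}(Z_1,\dots,Z_k)\}$. Let $m\ge4$ be even and $r\ge p+\kappa_0+km$. There are independent, unbiased, equivariant randomized estimators with $v_i=d_i/(m-2)$.*

*Proof.* Let $x_i$ be the orthogonal projection of $y_i$ onto $\mathscr C(Z_i)^\perp$. It is almost surely nonzero. Put $\mathcal L_i=\mathscr C(Z_i,x_i)$. Conditionally on $y_1,\dots,y_k$, apply Theorem 4.2 with each $\mathcal L_i$ repeated $m/2$ times. The procedure is measurable in the subspaces, by (13) and the formula for $\phi$ in the Appendix.

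We obtain conditionally independent samples $f_{i1},\dots,f_{im}$ from $N(\Sigma\mid\mathcal L_i)$. The $i$th conditional law depends on $y_i$ alone. Hence the $k$ collections $(y_i,f_{i1},\dots,f_{im})$ are unconditionally independent.

Let $t_{ih}$ be the coefficient of $x_i$ in $f_{ih}$, and define $\tilde\theta_i$ by

$$
Z_i\tilde\theta_i=y_i-\frac{\sum_ht_{ih}f_{ih}}{\sum_ht_{ih}^2}.
$$

The right side lies in $\mathscr C(Z_i)$. The estimators are independent and equivariant.

To find their moments, let $P_i=\Omega_iZ_i'\Sigma^{-1}$ and $\bar x_i=(I-Z_iP_i)x_i=(I-Z_iP_i)\varepsilon_i$. Then $R_i=\bar x_i'\Sigma^{-1}\bar x_i\sim\chi^2_{d_i}$. Since $f_{ih}=Z_iP_if_{ih}+t_{ih}\bar x_i$,

$$
f_{ih}'\Sigma^{-1}f_{ih}=(P_if_{ih})'\Omega_i^{-1}(P_if_{ih})+t_{ih}^2R_i .
$$

Given $y_i$, the variables $P_if_{ih}\sim N(0,\Omega_i)$ and $t_{ih}\sim N(0,1/R_i)$ are therefore independent. In the identity

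$$
\tilde\theta_i-\theta_i=P_i\varepsilon_i-\frac{\sum_ht_{ih}P_if_{ih}}{\sum_ht_{ih}^2},
$$

the second term has conditional mean zero and conditional covariance $R_i\Omega_i/(m-2)$. The first term is $N(0,\Omega_i)$, and the result follows. ∎

Taking $m=4$ shows that $n\ge2p+5k$ always suffices, while $n\ge p-q_k+3k$ is always necessary. So the least sample size has order $p+k$ for all profiles with $q_k\le p/2$.

Taking $m$ as large as possible gives $v^*\le kd_1/(r-2p-4k)$ for $r>2p+4k$. Together with Corollary 2.3(a), this shows that for fixed $p$ and arbitrary profiles, $v^*\to0$ if and only if $k/n\to0$.

## 5. A numerical example

The dental study of [15], analyzed in [9], has $n=27$, $k=2$ and $p=4$, and its selected model has two straight lines. By (3), each two-stage estimator has excess $2/22\approx0.091$. By (5), any two independent equivariant estimators have maximal excess at least $\sqrt6/22\approx0.111$.

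The differences are greater in larger designs. Table 1 gives the least $n$ at which all excesses are finite when every profile is a straight line.

**Table 1.** Least sample sizes for straight-line profiles

| $k$ | $p$ | Two-stage (dependent) | Independent (Corollary 3.3) | Sample splitting |
|---|---|---|---|---|
| 2 | 4 | 6 | 8 | 10 |
| 20 | 12 | 32 | 70 | 260 |
| 100 | 52 | 152 | 350 | 5300 |

## 6. Concluding remarks

Orthogonal designs do not make the two-stage estimators independent. Under normal errors, other estimators achieve exact independence with a sample size in which the numbers of groups and of time points are added rather than multiplied. The threshold is exact for polynomial profiles of consecutive degrees.

Several questions are not settled here. For other profiles, the necessary and sufficient sample sizes need not coincide. The order of $v^*$ is not determined for general profiles when $p$ grows, and we do not know whether Theorem 2.4 is sharp. The quantitative lower bounds assume equivariance, although the sample-size bound does not. We make no claim that the procedure of Section 4 can be computed efficiently.

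## Appendix

**Proof of Theorem 2.4.** Let $v=\max_iv_i$ and $d=d_k$, and assume $v<\infty$. Theorem 2.2 with $j=1$ gives $v>0$ and $r\ge d+2$.

Use Steps 1 and 2 of the proof of that theorem. Nesting allows us to take all $B_i=0$. For every $b$, the variables $G_i=b'u_i-a_i$ are then pairwise independent, with $\mathrm EG_i^2\le v$. Put

$$
s=(12v)^{-1/2},\qquad F=\frac1k\sum_i\cos(sG_i).
$$

Then $|F|\le1$ and $\operatorname{Var}F\le1/k$. Let $\nabla^2$ be the Laplacian in $b$, with the data and the randomization held fixed. Using $1-\cos x\le|x|$, $\mathrm E\|u_i\|^4\le3d^2$ and the Cauchy–Schwarz inequality, we get

$$
-\mathrm E\nabla^2F=\frac{s^2}k\sum_i\mathrm E\{\|u_i\|^2\cos(sG_i)\}\ge s^2(d-\sqrt3\,ds\sqrt v)=\frac d{24v}. \tag{14}
$$

Let $f_b$ be the density of $(x_1,\dots,x_k,Y_0)$. Let $U_0$ be the first $d$ columns of $Y_0$, so that its last column is $U_0b+\eta$ and $S=U_0'U_0$. Then $\nabla f_b/f_b=U_0'\eta$ and

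$$
\nabla^2f_b/f_b=\|U_0'\eta\|^2-\operatorname{tr}S.
$$

This has mean zero and variance $2\mathrm E\operatorname{tr}S^2=2dr(r+d+1)\le4dr^2$. Hence

$$
|\mathrm E(F\,\nabla^2f_b/f_b)|\le2r\sqrt{d/k}.
$$

Integrate (14) against the $N(0,\tau I)$ density $\pi$, and integrate by parts twice in $b$. The terms containing $\nabla\pi$ and $\nabla^2\pi$ vanish as $\tau\to\infty$, because these functions tend to zero in $L^1$, $|F|\le1$, and $\mathrm E\|U_0'\eta\|$ is finite and free of $b$. Thus $d/(24v)\le2r\sqrt{d/k}$, as claimed. ∎

**Proof of Lemma 3.1.** Let $Q$ be the law with survival function $\mathrm P(\lambda>t)^{1/j}$. The minimum of $j$ independent variables with law $Q$ is distributed as $\lambda$. Draw $(\lambda_1,\dots,\lambda_j)$ from the conditional law of such a sample given that its minimum equals the observed $\lambda$. Then $\lambda_i\ge\lambda$, and unconditionally the $\lambda_i$ are independent with law $Q$.

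For real $s$ with $j<s<\nu/2$, write $\|\lambda\|_s=(\mathrm E\lambda^s)^{1/s}$. Markov's inequality gives

$$
\mathrm E\lambda_1\le\int_0^\infty\min\{1,(\|\lambda\|_s/t)^{s/j}\}\,dt=\frac s{s-j}\|\lambda\|_s .
$$

Put $H=A(B'B)^{-1}A'$. By (4), $u'Hu\sim\chi^2_\delta/\chi^2_\nu$ for every unit vector $u$. Since $\lambda\le\operatorname{tr}H$, the norm $\|\lambda\|_s$ is finite.

Now let $s$ be an integer, and let $u$ be uniform on the unit sphere and independent of $H$. If $h$ is a leading unit eigenvector of $H$, then $u'Hu\ge\lambda(u'h)^2$. Moreover,

$$
\mathrm E\{(u'h)^{2s}\mid H\}=\prod_{l=0}^{s-1}\frac{1+2l}{j+2l}\ge\prod_{l=0}^{s-1}\frac{1+l}{j+l}\ge\binom{j+s}s^{-1}
$$

and

$$
\mathrm E(u'Hu)^s=\prod_{l=1}^s\frac{\delta+2l-2}{\nu-2l}\le\Big(\frac{\delta+2s}{\nu-2s}\Big)^s .
$$

These inequalities yield (11). For $s=2j$, its first two factors have product at most $2\cdot2^{3/2}<6$. ∎

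**Proof of Lemma 4.1.** Let $A_j$ have $s_j$ columns. For a complex $\kappa\times\kappa$ matrix $g$, put

$$
\Pi(g)=\bigotimes_{j=1}^a\wedge^{s_j}g,
$$

where $\wedge^sg$ is the matrix of $s\times s$ minors of $g$. The map $\Pi$ preserves products, adjoints and positive definiteness. Let $\omega$ be the tensor product of the vectors of maximal minors of the $A_j$. The Cauchy–Binet formula gives

$$
\omega^*\Pi(K)\omega=\prod_j|A_j'KA_j|.
$$

By Jacobi's identity for complementary minors, the entries of $|C|^a\Pi(C^{-1})$ are polynomials in $C$. Hence

$$
M=\int\Pi(C^{-1})f_I(C)\,dC
$$

exists, and it is positive definite. Since $f_I$ is unitarily invariant, $M$ commutes with $\Pi(g)$ for every unitary $g$.

For Hermitian $H$, the commutator of $M$ and $\Pi(e^{zH})$ is an entire function of $z$ that vanishes on the imaginary axis. It therefore vanishes identically. So $M$, and hence $M^{-1/2}$, commutes with $\Pi(K^{1/2})$ for every positive definite $K$. This is the step that requires complex rather than real Wishart matrices.

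Define

$$
\phi(C)=\omega^*M^{-1/2}\Pi(C^{-1})M^{-1/2}\omega>0 .
$$

If $C$ has density $f_K$, then $K^{1/2}CK^{1/2}$ has density $f_I$. Consequently

$$
\mathrm E\phi(C)=\omega^*M^{-1/2}\Pi(K^{1/2})M\,\Pi(K^{1/2})M^{-1/2}\omega=\omega^*\Pi(K)\omega,
$$

which proves the lemma. ∎

## References

[1] Cox, D.R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* **62** 441–444.

[2] Dharamshi, A., Neufeld, A., Gao, L.L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

[3] Dharamshi, A., Neufeld, A., Gao, L.L., Witten, D. and Bien, J. (2025). Thinning a Wishart random matrix. arXiv:2502.09957.

[4] Dharamshi, A., Neufeld, A., Motwani, K., Gao, L.L., Witten, D. and Bien, J. (2025). Generalized data thinning using sufficient statistics. *J. Amer. Statist. Assoc.* **120** 511–523.

[5] Frenkel, P.E. (2008). Pfaffians, hafnians and products of real linear functionals. *Math. Res. Lett.* **15** 351–358.

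[6] Goodman, N.R. (1963). Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction). *Ann. Math. Statist.* **34** 152–177.

[7] Graczyk, P., Letac, G. and Massam, H. (2003). The complex Wishart distribution and the symmetric group. *Ann. Statist.* **31** 287–309.

[8] Grizzle, J.E. and Allen, D.M. (1969). Analysis of growth and dose response curves. *Biometrics* **25** 357–381.

[9] Hu, J., Yan, G. and You, J. (2011). Estimation for an additive growth curve model with orthogonal design matrices. *Bernoulli* **17** 1400–1419.

[10] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[11] Klein, D. and Žežula, I. (2015). Maximum likelihood estimators for extended growth curve model with orthogonal between-individual design matrices. *Stat. Methodol.* **23** 59–72.

[12] Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

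[13] Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

[14] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

[15] Potthoff, R.F. and Roy, S.N. (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. *Biometrika* **51** 313–326.

[16] Reed, I.S. (1962). On a moment theorem for complex Gaussian processes. *IRE Trans. Inform. Theory* **8** 194–195.
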